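# THE LIMIT OF STABLE TRAINING FOR ROBUST MULTI-MODAL EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how large a retrieval margin stable training can reach when the number of pairs $N$ is much larger than the dimension $d$. We call training stable if it treats the pairs symmetrically and its output is a Lipschitz function of its random initialization. For $d^{1+c}\le N\le e^{o(d)}$ and any sufficiently large fixed Lipschitz constant, the best attainable average margin is $1-(1+o(1))\sqrt{2\log(N/d)/d}$, whatever the loss. One gradient step on a hinge loss attains this value. For polynomial $N$, the optimal robust embedding (ORE) has margin at least $1-O(1/\sqrt d)$, so no loss leads stable training to it. For such $N$ we also compute how rare better embeddings are: those that shrink the distance of the margin from 1 by a further factor $\theta<1$ form a fraction $\theta^{(1/2+o(1))Nd}$ of all configurations. Finally, gradient flow on an explicit uniformity and alignment loss, started from random aligned embeddings at a fixed temperature, needs time $\Omega(N)$ to pass the threshold.

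## 1 INTRODUCTION

Contrastive multi-modal models (Radford et al., 2021) retrieve by nearest neighbor, and the margin of a retrieval measures how much embedding noise it survives. Anonymous (2027) call the embedding of largest average margin the ORE, and identify it as the aligned simplex when $N\le d+1$. They attribute CLIP's small margins to optimization, and look for a loss on which gradient descent does reach the ORE. Their candidate, EMMUA, is based on Yin et al. (2026) and reaches the simplex in simulation. For larger $N$, it performs about as well as the *random baseline*, which places both members of each pair at one uniformly random point. The theory of this regime is left open.

There are three possible explanations. The baseline could be nearly optimal, another loss could do much better, or the obstacle could be common to all losses. We prove that for stable training in high dimension the third explanation holds, and we locate the obstacle exactly. For $N=d^\alpha$ with fixed $\alpha>1$, the picture is as follows.

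| Embedding | $1-{}$average margin |
|---|---|
| Random baseline | $(1+o(1))\sqrt{2\alpha\log d/d}$ |
| Best stable training, over all losses (this paper) | $(1+o(1))\sqrt{2(\alpha-1)\log d/d}$ |
| ORE | at most $O(\alpha/\sqrt d)$ |

Thus stable training can make $N$ pairs as robust as $N/d$ random pairs, and no more. This remains true after the modality gap has been closed.

Our main contribution is the middle row (Theorems 3.4 and 3.5). We then give a second obstruction at the same threshold that needs no stability: a better embedding must be far from a typical random initialization (Theorem 3.6). This yields the volume of better embeddings (Theorem 3.7) and a lower bound on EMMUA's training time (Corollary 3.8).

## 2 RELATED WORKS

Optimal margins for $N>d+1$ have been studied through softmax codes (Jiang et al., 2024), in the range $N\le2d$ (Alcala et al., 2026), and through bounds on the capacity of retrieval embeddings (Bangachev et al., 2025; 2026). Wang & Isola (2020) treat the limit $N\to\infty$. These results describe which embeddings exist, while we bound what training can find.

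Bottlenecks in the gradient search for spherical codes were observed numerically by Ballinger et al. (2009), and are predicted by the theory of hard-sphere glasses (Parisi & Zamponi, 2010). Gains of a factor $d$ over elementary constructions are familiar from existence results for codes (Jenssen et al., 2018). Typical angles between random points were determined by Cai et al. (2013).

We take the class of Lipschitz algorithms, and the use of Kirszbraun's theorem to handle it, from Huang & Sellke (2021). They found its exact threshold for spin glasses; see also Montanari & Subag (2023) and Huang et al. (2026). There the objective is random. Ours is deterministic and has explicit good solutions, so the obstruction must come from symmetry. We know of no earlier sharp threshold of this kind for spherical codes.

Our Lemma A.2 is an exponential-moment relative of the central limit theorems for inner products of Jiang et al. (2020) and Liu (2026). Like the latter it uses a Stein kernel, which we construct as in Chatterjee (2009). Our kernel matrix estimate follows a known decoupling method (Kaushik et al., 2025; Mao & Muthukumar, 2026). For spectra of geometric graphs, see Fernandez & Zhu (2026).

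## 3 THEORY

### 3.1 Preliminaries

An embedding is a pair of $N\times d$ matrices $X,Y$ with unit rows $x_i,y_i$. Its margins are

$$\operatorname{margin}_i=\langle x_i,y_i\rangle-\max_{j\ne i}\langle x_i,y_j\rangle,\qquad R(X,Y)=\frac1N\sum_i\operatorname{margin}_i .$$

The ORE maximizes $R$. For $\tau,\lambda>0$, the two losses are

$$\mathcal L_{CLIP}=\sum_i\Big(\log\sum_je^{\langle x_i,y_j-y_i\rangle/\tau}+\log\sum_je^{\langle y_i,x_j-x_i\rangle/\tau}\Big),$$

$$\mathcal L_{EMMUA}=\frac\lambda N\|X-Y\|_F^2+\frac{\mathcal U(X)+\mathcal U(Y)}2,\qquad \mathcal U(Y)=\frac1N\sum_i\log\sum_{j\ne i}e^{-\|y_i-y_j\|^2/\tau}.$$

Throughout, $d\to\infty$, $N\ge d^{1+c}$ for a fixed $c>0$, and $\log N=o(d)$. "With high probability" means with probability $1-o(1)$. The threshold is

$$s_*=\sqrt{\frac{2\log(N/d)}d},$$

so $d^{-1/2}\ll s_*\ll1$. We write $U$ for a matrix of independent uniform unit rows $u_i$. The random baseline is $X=Y=U$, and its margin is $1-(1+o(1))\sqrt{2\log N/d}$.

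### 3.2 Known Codes Beat the Random Baseline

The following is a consequence of a classical algebraic construction (proof in Section A.2).

**Proposition 3.1.** *Assume $\log N=o(\log^2d)$. There are $N$ unit vectors in $\mathbb R^d$ whose pairwise inner products have absolute value $O\big(\log N/(\sqrt d\log d)\big)=o(s_*)$. Hence the ORE has $R\ge1-o(s_*)$. So does every global minimizer of either loss when $\tau=o(1/\sqrt{d\log N})$.*

At low temperature, then, both losses have very robust minimizers. The question is whether training can reach them.

### 3.3 The Margin Threshold for Stable Training

Give pair $i$ an independent *seed* $g_i\sim\mathcal N(0,I_D/d)$, where $D$ is arbitrary. The seed holds the pair's initialization and any noise injected later. Let $G$ be the matrix with rows $g_i$. A *procedure* is a map $G\mapsto(X,Y)$.

**Definition 3.2.** A procedure is **$L$-stable** if there is a permutation-invariant set of seed matrices, of probability $1-o(1)$, on which:

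1. permuting the rows of $G$ permutes the rows of $Y$ in the same way;
2. $\|Y(G)-Y(G')\|_F\le L\|G-G'\|_F$.

Nothing is required of $X$. The random baseline is $(1+o(1))$-stable, and applying an $L$-Lipschitz encoder to each seed is $L$-stable. Gradient descent gives further examples (proof in Section A.2).

**Proposition 3.3.** *Consider a permutation-invariant loss whose Riemannian gradient on the product of spheres is $H$-Lipschitz. Run full-batch gradient descent with step sizes $\eta_t$, renormalizing after each step. Initialize uniformly, or in Gaussian narrow cones of any width. This procedure is $2\exp(H\sum_t\eta_t)$-stable. For $\mathcal L_{CLIP}$ and $N\mathcal L_{EMMUA}$, one can take $H$ to depend only on $\tau$ and $\lambda$.*

We now state our main result.

**Theorem 3.4.** *Let $L\ge1$ satisfy $L^8\log N=o(d)$ and $N/(dL^2)\to\infty$. Every $L$-stable procedure satisfies, with high probability,*

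$$R(X,Y)\le1-(1-o(1))\sqrt{\frac{2\log\big(N/(dL^2)\big)}d}.$$

*In particular, if also $L=N^{o(1)}$, then $R\le1-(1-o(1))s_*$.*

*Proof Sketch.* By symmetry, one seed moves the embedding of another pair by only about $L/\sqrt N$. Given the other seeds, two embeddings are therefore nearly independent samples from one Lipschitz image of a Gaussian. We show that the inner product of two such samples has a Gaussian tail, with variance at least about $1/d$. The error from dependence can erase only events of probability $O(dL^2/N)$. Concentration then shows that every query has negatives that far out in the tail. The full proof is in Section A.3. □

For $N=d^\alpha$, reaching the ORE thus requires $L\ge d^{\min\{1/8,\,(\alpha-1)/2\}-o(1)}$. Both parts of Definition 3.2 are needed. The constant map to a good code is Lipschitz, and assigning codewords by sorting the seeds is symmetric.

The bound is attained (proof in Section A.4).

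**Theorem 3.5.** *There is a $6$-stable procedure with $X=Y$ and $R\ge1-(1+o(1))s_*$ with high probability. It takes at most one gradient step, on a clipped hinge loss, from the random baseline.*

### 3.4 More Robust Embeddings Are Remote and Rare

The next theorem applies to all embeddings, however they are found (proof in Section A.5).

**Theorem 3.6.** *With high probability over $U$, all embeddings $(X,Y)$ simultaneously satisfy*

$$R(X,Y)\le1-(q^2-o(1))\,s_*,\qquad q=\frac1N\sum_i\langle y_i,u_i\rangle,$$

*where the $o(1)$ term does not depend on $(X,Y)$.*

Let $\operatorname{Vol}(\theta)$ be the probability that a uniformly random $Y$ admits some $X$ with $R(X,Y)\ge1-\theta s_*$. Theorem 3.6 and isoperimetry bound this probability, and the bound turns out to be exact (proof in Section A.6).

**Theorem 3.7.** *Fix $\theta\in(0,1)$. Then $\operatorname{Vol}(\theta)\le\theta^{(1/2-o(1))Nd}$. If $\log N=o(\log^2d)$, then*

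$$\lim_{d\to\infty}\frac{\log\operatorname{Vol}(\theta)}{Nd}=\lim_{d\to\infty}\frac1{Nd}\log\mathbb P\Big(\max_{i\ne j}|\langle u_i,u_j\rangle|\le\theta s_*\Big)=\frac12\log\theta .$$

The second limit is the entropy of ordinary spherical codes beyond the threshold. It is attained by placing a fraction $1-\theta$ of each squared norm on an algebraic code in a small subspace, and leaving the rest nearly random.

### 3.5 Optimization of EMMUA

Proposition 3.3 covers only logarithmic training times. For EMMUA, Theorem 3.6 reaches much further (proof in Section A.7).

**Corollary 3.8.** *Run Riemannian gradient flow on $N\mathcal L_{EMMUA}$ from the random baseline, with any $\lambda>0$. If $T=o(Ne^{-4/\tau})$, then with high probability $R\le1-(1-o(1))s_*$ at all times up to $T$.*

The factor $N$ in the loss makes the force on each embedding of order one, so the linear time bound is not an effect of scaling.

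## 4 LIMITATIONS AND EXTENSIONS

Our results are asymptotic and concern the second term of the margin. They do not rule out all efficient algorithms, since the codes of Proposition 3.1 are explicit. We separate stable training from the ORE only for $\log N=o(\log^2d)$, and we do not determine the ORE itself.

The constant $H$ grows as $\tau\to0$. At the temperatures of Proposition 3.1, we therefore show only that a symmetric procedure reaching the minimizers must be polynomially unstable. Whether long unstable runs succeed is open. Reshuffled minibatches are also not covered, because a fixed batch order breaks the symmetry. We do not claim that the power $L^8$ is optimal.

## 5 DISCUSSION

A better loss can remove the modality gap. For $N\gg d$, a second failure of optimization remains, and no change of loss removes it while training stays stable. For such training, $1-s_*$ is a more informative benchmark than the ORE. To go beyond it, one must give up stability or symmetry, for example by supplying a structured code as a target.

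## REFERENCES

J. Alcala et al. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.

Anonymous. Robust multi-modal models by explicitly optimizing uniformity and alignment. Submitted to *ICLR*, 2027.

B. Ballinger, G. Blekherman, H. Cohn, N. Giansiracusa, E. Kelly, and A. Schürmann. Experimental study of energy-minimizing point configurations on spheres. *Experimental Mathematics*, 2009.

K. Bangachev, G. Bresler, I. Noman, and Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552, 2025.

K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

T. Cai, J. Fan, and T. Jiang. Distributions of angles in random packing on spheres. *JMLR*, 2013.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 2009.

M. Fernandez V and Y. Zhu. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.

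E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 1989.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. arXiv:2110.07847, 2021.

B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

M. Jenssen, F. Joos, and W. Perkins. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics*, 2018.

H. Jiang, Y. T. Lee, and S. Vempala. A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*, 2020.

J. Jiang et al. Generalized neural collapse for a large number of classes. In *ICML*, 2024.

C. Kaushik, J. Romberg, and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. Preprint, 2025.

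M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

T. Liu. Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657, 2026.

C. Mao and V. Muthukumar. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723, 2026.

A. Montanari and E. Subag. Solving systems of random equations via first and second-order optimization algorithms. arXiv:2306.13326, 2023.

G. Parisi and F. Zamponi. Mean-field theory of hard sphere glasses and jamming. *Reviews of Modern Physics*, 2010.

A. Radford et al. Learning transferable visual models from natural language supervision. In *ICML*, 2021.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

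T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, 2020.

A. Weil. On some exponential sums. *PNAS*, 1948.

W. Yin et al. Towards uniformity and alignment for multimodal representation learning. In *ICML*, 2026.

## A THEOREM PROOFS

Inequalities are asserted for sufficiently large $d$. For matrices, $\|\cdot\|$ is the operator norm. Put $h=3\sqrt{\log N/d}$, so that $h=\Theta(s_*)$, and put $t_{ij}=\langle u_i,u_j\rangle$.

### A.1 Standard Tools

We use the following facts (see Ledoux, 2001).

**Gaussian concentration.** If $f$ is a $K$-Lipschitz function of $\mathcal N(0,I/d)$, then $f-\mathbb Ef$ is $\sigma$-subgaussian with $\sigma=K/\sqrt d$. This means $\mathbb Ee^{\alpha(f-\mathbb Ef)}\le e^{\alpha^2\sigma^2/2}$ for all $\alpha$, so each tail beyond $x$ has probability at most $e^{-x^2/2\sigma^2}$. The Poincaré inequality states that $\operatorname{Var}f\le\frac1d\mathbb E\|\nabla f\|^2$.

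**Spherical concentration.** For $t=t_{12}$ and $x\ge0$, we have $\mathbb P(t\ge x)\le e^{-dx^2/2}$. The exponent is asymptotically exact when $d^{-1/2}\ll x\ll1$. By Lévy's inequality, an odd $K$-Lipschitz function on the sphere satisfies

$$\mathbb P(|f(u_1)|>Kh)\le2N^{-4}.\tag{1}$$

**Kernels.** By the Funk–Hecke formula, the integral operator with kernel $f(\langle x,y\rangle)$ has eigenvalues $\mathbb E[f(t)P_n(t)]$, $n\ge0$. Here $P_n(t)=\mathbb E_\omega(t+\mathrm i\sqrt{1-t^2}\,\omega)^n$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Thus

$$P_0=1,\qquad P_1(t)=t,\qquad|P_n(t)|\le t^2+\tfrac1{d-1}\quad(n\ge2).\tag{2}$$

**Lemma A.1.** *Suppose $|f|\le B$, $\mathbb Ef(t)^2\le v$, and all these eigenvalues have absolute value at most $\gamma$. The matrix $K$ with zero diagonal and off-diagonal entries $f(t_{ij})$ satisfies*

$$\mathbb E\|K\|\le C\big(N\gamma+\sqrt{Nv\log N}+B\log N\big).$$

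*Proof.* Let $K'_{ij}=f(\langle u_i,u_j'\rangle)$ for an independent copy $U'$. The matrix $K$ is four times the average of its $I\times I^c$ block, padded with zeros, over a uniform subset $I$. Each block is distributed as a submatrix of $K'$, so $\mathbb E\|K\|\le4\mathbb E\|K'\|$.

Rudelson's inequality (Vershynin, 2012, Theorem 5.48) states that a matrix $A$ with $N$ i.i.d. rows $A_i$, of second-moment operator $\Gamma$, satisfies

$$(\mathbb E\|A\|^2)^{1/2}\le\sqrt{N\|\Gamma\|}+C\big(\log N\cdot\mathbb E\max_i\|A_i\|^2\big)^{1/2}.$$

It is dimension-free, so it also holds for rows in a Hilbert space. Apply it to $K'$ given $U'$. Then $\Gamma$ is the Gram matrix of the i.i.d. vectors $f(\langle\cdot,u_j'\rangle)\in L^2(\mathbb S^{d-1})$. These have squared norm at most $v$, and their second-moment operator has norm at most $\gamma^2$. A second application gives $(\mathbb E\|\Gamma\|)^{1/2}\le\sqrt N\gamma+C\sqrt{v\log N}$. Finally, Bernstein's inequality and a union bound give $\mathbb E\max_i\|K_i'\|^2\le C(Nv+B^2\log N)$. □

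### A.2 Proofs of Propositions 3.1 and 3.3

*Proof of Proposition 3.1.* Take a prime $p\in[d/4,d/2]$ and $k=\lceil\log N/\log p\rceil<p$. There are $p^k\ge N$ polynomials $f$ over $\mathbb F_p$ of degree at most $k$ with $f(0)=0$. Map each to $p^{-1/2}(e^{2\pi\mathrm if(a)/p})_{a\in\mathbb F_p}\in\mathbb C^p\subseteq\mathbb R^d$. Weil (1948) bounds the exponential sum of a nonconstant polynomial of degree at most $k$ by $(k-1)\sqrt p$. So the inner products have absolute value at most $\mu=k/\sqrt p=o(s_*)$.

A minimizer of EMMUA has $X=Y$ and minimizes $\mathcal U$. Since $0\le\mathcal U(Y)+2R(Y,Y)/\tau\le\log N$, it has $R\ge1-\mu-\frac\tau2\log N$.

For a minimizer of the CLIP loss, comparison with the code gives
$$\log(1+e^{-\operatorname{margin}_i/\tau})\le2N^2e^{-(1-\mu)/\tau}\le1.$$
Hence every margin is at least $1-\mu-\tau\log(4N^2)$. In both cases $\tau\log N=o(s_*)$. □

*Proof of Proposition 3.3.* Normalization is $1/r$-Lipschitz on vectors of norm at least $r$. Each initial vector is the normalization of $e+\sigma g$, where $g\sim\mathcal N(0,I_d/d)$ is part of a seed and $e$ is the cone's center or zero. With high probability all these vectors have norm at least $\sigma/2$, so initialization is $2$-Lipschitz. A tangent step is $(1+H\eta_t)$-Lipschitz and produces norms at least 1. All these maps commute with permutations.

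In both losses, each softmax normalizer divided by $N$ lies between positive constants depending only on $\tau$. Suppose pair $j$ moves by $\delta_j$. Then the $i$th such ratios, and hence the Riemannian gradient for pair $i$, change by at most $C_{\tau,\lambda}(\delta_i+\frac1N\sum_j\delta_j)$. Summing squares gives $H\le2C_{\tau,\lambda}$. □

### A.3 Proof of Theorem 3.4

#### A.3.1 Inner Products of Independent Samples

**Lemma A.2.** *Let $u=F(\xi)$, where $\xi$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz. Assume $\mathbb Eu=0$ and $\|u\|\le B$. Let $\Sigma=\mathbb Euu^T$, and let $u'$ be an independent copy of $u$. For every real $\beta$,*

$$\Big|\log\mathbb Ee^{\beta\langle u,u'\rangle}-\frac{\beta^2}2\operatorname{tr}\Sigma^2\Big|\le3B^2\ell^4|\beta|^3 .$$

*Proof.* Write $\Lambda(\beta)=\log\mathbb Ee^{\beta\langle u,u'\rangle}\ge0$. Let $\mathbb E_\beta$ denote expectation under the law of $(\xi,\xi')$ tilted by $e^{\beta\langle u,u'\rangle}$. Let $\mathsf D$ be the relative entropy of the tilted law with respect to the original one.

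By the variational formula for entropy, every centered $\sigma$-subgaussian variable $V$ satisfies $|\mathbb E_\beta V|\le\sigma\sqrt{2\mathsf D}$. Conditioning on $u'$ shows that $\langle u,u'\rangle$ is $B\ell$-subgaussian. Therefore $\mathsf D=\beta\mathbb E_\beta\langle u,u'\rangle-\Lambda(\beta)\le|\beta|B\ell\sqrt{2\mathsf D}$, and so

$$|\mathbb E_\beta V|\le2|\beta|B\ell\,\sigma.\tag{3}$$

With $\zeta$ an independent standard Gaussian, define

$$T(\xi)=\int_0^1\mathbb E_\zeta\big[DF(r\xi+\sqrt{1-r^2}\,\zeta)\big]\,DF(\xi)^T\,dr .$$

Then $\|T\|\le\ell^2$, and the Gaussian covariance identity gives $\mathbb E[f(u)u]=\mathbb E[T\nabla f(u)]$ for smooth $f$. In particular $\Sigma=\mathbb ET$ has norm at most $\ell^2$. Applying the identity with $u'$ fixed gives

$$\Lambda'(\beta)=\beta\,\mathbb E_\beta[u'^TTu'],\qquad\mathbb E_\beta[u^T\Sigma u]=\mathbb E_\beta[\operatorname{tr}(T\Sigma)]+\beta\,\mathbb E_\beta[(\Sigma u)^TTu'].$$

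The last term has absolute value at most $|\beta|B^2\ell^4$.

Given $\xi$, the variable $u'^TTu'-\operatorname{tr}(T\Sigma)$ is centered and $2B\ell^3$-Lipschitz in $\xi'$. The variable $u^T\Sigma u-\operatorname{tr}\Sigma^2$ is centered and $2B\ell^3$-Lipschitz in $\xi$. By (3), each has tilted mean at most $4|\beta|B^2\ell^4$ in absolute value. Adding the three errors gives $|\Lambda'(\beta)-\beta\operatorname{tr}\Sigma^2|\le9B^2\ell^4\beta^2$. Integration completes the proof. □

#### A.3.2 Inner Products of Two Trained Embeddings

Extend $Y$ from the set in Definition 3.2 to all seeds by Kirszbraun's theorem, which preserves the Lipschitz constant of a map between Euclidean spaces. Average $\pi^{-1}Y(\pi G)$ over all permutations $\pi$, and project each row onto the unit ball. The resulting map is equivariant, is globally $L$-Lipschitz, and agrees with $Y$ with high probability. We work with this map.

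Put

$$M=\frac N{dL^2},\qquad\kappa=\sqrt{2\log M},\qquad s=\frac\kappa{\sqrt d},\qquad z_i=y_i-\frac1N\sum_jy_j,\qquad a=\mathbb E\|z_1\|^2 .$$

The matrix $Z$ with rows $z_i$ is equivariant and $L$-Lipschitz, with $\|z_i\|\le2$ and $\|Z\|_F^2\le N$. Exchangeability and $\sum_iz_i=0$ give $a\le1$, $\mathbb Ez_i=0$ and $\mathbb E\langle z_1,z_2\rangle\le0$.

**Lemma A.3.** *Fix $\epsilon\in(0,1)$. If $a\ge1/2$, then $\mathbb P\big(\langle z_1,z_2\rangle\ge(1-\epsilon)as\big)\ge4/M$.*

*Proof.* Let $\mathcal F=(g_3,\dots,g_N)$, $\tilde z_1=\mathbb E_{g_2}z_1$ and $\tilde z_2=\mathbb E_{g_1}z_2$. By equivariance, $\tilde z_1=F(g_1)$ and $\tilde z_2=F(g_2)$ for a single $L$-Lipschitz map $F$ depending on $\mathcal F$.

The Jacobian of $z_1$ has $d$ rows, so its squared Frobenius norm is at most $dL^2$. The blocks belonging to $g_2,\dots,g_N$ contribute equally in expectation. The Poincaré inequality in $g_2$ therefore gives $\mathbb E\|z_1-\tilde z_1\|^2\le L^2/(N-1)$. Hence

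$$\Delta=\langle z_1,z_2\rangle-\langle\tilde z_1,\tilde z_2\rangle\quad\text{satisfies}\quad\mathbb E\Delta^2\le\frac{32}{dM}.\tag{4}$$

Let $b$ and $\Sigma$ be the mean and covariance of $\tilde z_1$ given $\mathcal F$. Then
$$\mathbb E\|b\|^2=\mathbb E\langle\tilde z_1,\tilde z_2\rangle\le\mathbb E|\Delta|=o(d^{-1/2}).$$
Also, $\mathbb E[\|\tilde z_1\|^2\mid\mathcal F]$ has mean $a-o(1)$. It is $4L$-Lipschitz, so its variance is $o(1)$. With high probability, $\mathcal F$ thus satisfies

$$\|b\|^2\le d^{-1/2},\qquad v:=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}d\ge\frac{(a-o(1))^2}d .$$

Fix such an $\mathcal F$, and put $u=\tilde z_1-b$ and $u'=\tilde z_2-b$. Apply Lemma A.2 with $B=4$ and $\ell=L/\sqrt d$. For each fixed real $\alpha$,

$$\frac1{\kappa^2}\log\mathbb E\Big[e^{\alpha\kappa\langle u,u'\rangle/\sqrt v}\,\Big|\,\mathcal F\Big]=\frac{\alpha^2}2+O\Big(\frac{\kappa L^4}{\sqrt d}\Big)\longrightarrow\frac{\alpha^2}2 .$$

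By the Gärtner–Ellis theorem, $\langle u,u'\rangle/(\kappa\sqrt v)$ obeys a large deviation principle with speed $\kappa^2$ and rate $x^2/2$. In particular,

$$\mathbb P\big(\langle u,u'\rangle>(1-\epsilon/2)\kappa\sqrt v\mid\mathcal F\big)\ge M^{-(1-\epsilon/2)^2-o(1)}\ge M^{-1+\epsilon/2}.$$

This holds along every sequence of such $\mathcal F$, and hence uniformly.

Now $\langle z_1,z_2\rangle\ge\langle u,u'\rangle+\langle b,u+u'\rangle-|\Delta|$. Gaussian concentration gives

$$\mathbb P\big(\langle b,u+u'\rangle<-\epsilon s/8\mid\mathcal F\big)\le\exp\Big(-\frac{\epsilon^2\kappa^2\sqrt d}{256L^2}\Big)\le M^{-2},$$

and (4) gives $\mathbb P(|\Delta|>d^{-1/2})\le32/M$. So with probability at least $\frac12(M^{-1+\epsilon/2}-M^{-2})-32/M\ge4/M$,

$$\langle z_1,z_2\rangle\ge(1-\epsilon/2)(a-o(1))s-\epsilon s/8-d^{-1/2}\ge(1-\epsilon)as.\qquad\square$$

#### A.3.3 From One Pair to Every Query

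Put $k=\lceil dL^2\rceil$ and $r=3L\sqrt{\log N/d}$. Since $\log N\le\kappa^2/2+2\log d$, the hypotheses give $r^2=o(s)$.

For a set $S$ of $k$ indices, let $z_S=\frac1k\sum_{j\in S}z_j$. This vector is centered and $L/\sqrt k$-Lipschitz, so $\mathbb E\|z_S\|^2\le L^2/k\le1/d$. Concentration gives $\mathbb P(\|z_S\|>r)\le N^{-2k}$. The event $\mathcal E$ that $\|z_S\|\le r$ for all such $S$ therefore has probability at least $1-N^{-k}$.

Let $\Pi$ be the projection onto the ball of radius $r$, and define

$$\phi_i=\max_{|S|=k,\ i\notin S}\langle z_i,\Pi z_S\rangle .$$

On $\mathcal E$, take the maximizing $S$. For every unit vector $x_i$,

$$\operatorname{margin}_i\le\langle x_i,z_i-z_S\rangle\le\frac{1+\|z_i-z_S\|^2}2\le\frac{1+\|z_i\|^2+r^2}2-\phi_i.\tag{5}$$

The function $\|Z\|_F^2/N$ is $2L/\sqrt N$-Lipschitz, so it equals $a+o(s)$ with high probability. If $a<1/2$, then (5) and $\phi_i\ge-2r$ give $R\le3/4+o(1)$, and we are done.

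Assume $a\ge1/2$. Let $n_1$ count the indices $j\ne1$ with $\langle z_1,z_j\rangle\ge(1-\epsilon)as$. By Lemma A.3,

$$\mathbb P(n_1\ge k)\ge\frac{\mathbb En_1-k}{N-1}\ge\frac2M .$$

Hence $\mathbb P(\phi_1\ge(1-\epsilon)as)\ge2/M-N^{-k}>N^{-2}$.

Each $\phi_i$ has Lipschitz constant at most $Lr+2L/\sqrt k\le2Lr$. Each of its tails at distance $\frac43r^2$ from its mean therefore has probability at most $N^{-2}$. It follows that $\mathbb E\phi_i=\mathbb E\phi_1\ge(1-\epsilon)as-\frac43r^2$. By a union bound, with high probability $\phi_i\ge(1-\epsilon)as-o(s)$ for all $i$. Averaging (5) gives

$$R\le\frac{1+a}2-(1-\epsilon)as+o(s)\le1-(1-\epsilon)s+o(s),$$

where we used $a\le1$ and $s\le1/2$. Since $\epsilon$ is arbitrary, the theorem follows. □

### A.4 Proof of Theorem 3.5

Take $D=d$ and $u_i=g_i/\|g_i\|$. With high probability all $\|g_i\|=1+o(1)$, and on this event $G\mapsto U$ is $(1+o(1))$-Lipschitz.

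If $\log N>\log^2d$, output $X=Y=U$. Here $s_0=\sqrt{2\log N/d}=(1+o(1))s_*$, and

$$\mathbb E\big(\max_{j\ne i}t_{ij}-s_0\big)_+\le N\int_{s_0}^\infty e^{-dx^2/2}dx\le\frac1{ds_0}=o(s_*).$$

Markov's inequality finishes this case. Assume from now on that $\log N\le\log^2d$.

**The step.** Define $s=(1+o(1))s_*$ by $e^{-ds^2/2}=d/(N\log^3N)$, and let

$$w(t)=\operatorname{sign}(t)\min\{(|t|-s)_+,\,h\}.$$

Let $W_{ij}=w(t_{ij})$ for $i\ne j$, let $W_{ii}=0$, and put $Z=U-\frac12WU$. This is a gradient step on $\sum_{i<j}\psi(t_{ij})$, where $\psi'=w$. Output $x_i=y_i=z_i/\|z_i\|$.

Call two unit vectors *neighbors* if their inner product exceeds $s$ in absolute value. Two random vectors are neighbors with probability $p\le2d/(N\log^3N)$. Let $k=\lceil4d/\log^3N\rceil$ and $\delta=2\sqrt k\,h=o(1)$. The following permutation-invariant events hold with high probability.

1. All $|t_{ij}|\le h$ for $i\ne j$, and each $u_i$ has at most $k$ neighbors among the other rows. This follows from (1) and Chernoff's bound.
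2. Every submatrix of at most $2k$ rows of $U$ has norm at most 2. Indeed, a submatrix of $2k$ rows of $G$ has norm above $3/2+\sqrt{2k/d}$ with probability at most $e^{-d/8}$, and there are at most $N^{2k}=e^{o(d)}$ of them.
3. $\|W\|\le1$. Since $w$ is odd, (1) and (2) allow $\gamma=h^2p+2N^{-4}$ in Lemma A.1. With $v=h^2p$ and $B=h$, the lemma gives $\mathbb E\|W\|=o(1)$.

On these events each row of $WU$ has norm at most $\delta$, so all $\|z_i\|=1+o(1)$.

**Stability.** Suppose $U$ and $U'$ both satisfy events 1–3. The union of their neighbor graphs has degrees at most $2k$, and $w$ is $1$-Lipschitz. Write $t_{ij}-t_{ij}'=\langle u_i-u_i',u_j\rangle+\langle u_i',u_j-u_j'\rangle$. Summing over the edges of the union and using event 2 gives $\|W-W'\|_F\le4\|U-U'\|_F$. Using event 2 again, row by row,

$$\|WU-W'U'\|_F\le\|W\|\,\|U-U'\|_F+2\|W-W'\|_F\le9\|U-U'\|_F .$$

So $U\mapsto Z$ is $5.5$-Lipschitz. With the two normalizations, the procedure is $6$-stable.

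**Margin.** Fix $i\ne l$. Condition on the other rows, and assume they satisfy event 2. Define

$$V(x)=\sum_{j\ne i,l}w(\langle x,u_j\rangle)u_j .$$

Let $\mathcal D$ be the symmetric set of unit vectors with at most $k$ neighbors among these rows. On $\mathcal D$, the map $V$ is odd, $4$-Lipschitz and bounded by $\delta$.

For fixed $u_l\in\mathcal D$, extend $x\mapsto\langle V(x),V(u_l)\rangle$ from $\mathcal D$ to a $4\delta$-Lipschitz function on the sphere, and take its odd part. Apply (1) to this function, and to the linear functions defined by $V(u_i)$ and $V(u_l)$. Outside an event of probability $6N^{-4}$, the conditions $u_i,u_l\in\mathcal D$ imply

$$|\langle V(u_i),V(u_l)\rangle|\le4\delta h,\qquad|\langle V(u_i),u_l\rangle|\le\delta h,\qquad|\langle V(u_l),u_i\rangle|\le\delta h .$$

Take a union bound over pairs and intersect with events 1–3. Since $z_i=u_i-\frac12w(t_{il})u_l-\frac12V(u_i)$, expansion gives

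$$\langle z_i,z_l\rangle=t_{il}-w(t_{il})+O(\delta h)\le s+o(s_*)$$

for all $i\ne l$. The claim follows after normalization. □

### A.5 Proof of Theorem 3.6

We use an eigenvalue bound of Hoffman type on the graph of close pairs in $U$. Let $p=d\log N/N$, and choose $\rho$ with $\mathbb P(t\ge\rho)=p$. Then $\rho=(1+o(1))s_*$. Define

$$W_{ij}=\frac{\mathbf 1[t_{ij}\ge\rho]}{Np}\quad(i\ne j),\qquad W_{ii}=0 .$$

By Chernoff's bound, with high probability all row sums equal $1+O(d^{-1/2})=1+o(s_*)$.

Let $\bar\rho=\mathbb E[t\mid t\ge\rho]$, which lies in $[\rho,2h]$ by (1). Put $f(t)=\mathbf 1[t\ge\rho]-p-p\bar\rho\,d\,t$. This is the indicator minus its orthogonal projection onto $P_0$ and $P_1$. By (1) and (2), Lemma A.1 applies with $\gamma=O(ph^2)$, $v=p$ and $B=2+2phd$. The kernel matrix $K$ of $f$ therefore satisfies

$$\frac{\mathbb E\|K\|}{Np}=O\Big(h^2+d^{-1/2}+\frac{hd\log N}N\Big)=o(s_*).$$

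With $J$ the all-ones matrix, we obtain with high probability

$$W=\frac{J-I}N+\frac{\bar\rho d}N(UU^T-I)+\frac K{Np}\ \succeq\ \frac{\rho d}NUU^T-o(s_*)I.\tag{6}$$

Fix $U$ satisfying (6) and the row sum estimate, and take any $(X,Y)$. Put $Z=(X+Y)/2$ and $\nu=\|X-Y\|_F/(2\sqrt N)$, so that $\|Z\|_F^2/N=1-\nu^2$. For $i\ne j$,

$$\operatorname{margin}_i+\operatorname{margin}_j\le\langle x_i-x_j,y_i-y_j\rangle\le\|z_i-z_j\|^2 .$$

Multiply by $W_{ij}/(2N)$ and sum. Since margins are bounded by 2 in absolute value,

$$R\le1-\nu^2-\frac1N\operatorname{tr}(Z^TWZ)+o(s_*)\le1-\nu^2-\frac{\rho d}{N^2}\|U^TZ\|_F^2+o(s_*).$$

By Cauchy–Schwarz, $d\|U^TZ\|_F^2\ge(\operatorname{tr}U^TZ)^2$ and $|\frac1N\operatorname{tr}U^TZ-q|\le\nu$. Hence

$$1-R\ge\nu^2+\rho(q^2-2\nu)-o(s_*)\ge\rho q^2-\rho^2-o(s_*)=(q^2-o(1))s_*.\qquad\square$$

### A.6 Proof of Theorem 3.7

The event in the second limit implies $R(U,U)\ge1-\theta s_*$. It therefore suffices to bound $\operatorname{Vol}(\theta)$ from above and the probability of that event from below.

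**Upper bound.** Let $\mathcal A$ be the set of $Y$ counted by $\operatorname{Vol}(\theta)$, and let $\mathcal B$ be the set of $U$ for which Theorem 3.6 holds. Then $\frac1N\operatorname{tr}(Y^TU)\le\sqrt\theta+o(1)$ for all $Y\in\mathcal A$ and $U\in\mathcal B$.

Let $\omega$ be a uniform point of $\mathbb S^{Nd-1}$, viewed as an $N\times d$ matrix, and let $\hat\omega$ be its row normalization. Then $\hat\omega$ is distributed as $U$ and is independent of the row norms. Each $\|\omega_i\|^2$ is a beta variable with mean $1/N$ and variance at most $2/(N^2d)$, so

$$\mathbb E\|\omega-\hat\omega/\sqrt N\|_F^2\le N\sum_i\mathbb E\big(\|\omega_i\|^2-1/N\big)^2\le2/d .$$

Let $\mathcal A'$ be the set of $\omega$ with $\hat\omega\in\mathcal A$ and $\|\omega-\hat\omega/\sqrt N\|_F^2\le20/d$. The second condition depends only on the row norms. Define $\mathcal B'$ likewise. These sets have measures at least $0.9\operatorname{Vol}(\theta)$ and $1/2$, and all inner products between them are at most some $c_0=\sqrt\theta+o(1)$.

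By the spherical isoperimetric inequality, the points at angle at least $\arccos c_0$ from a set of measure $1/2$ have measure at most that of a cap of angular radius $\arcsin c_0$. Such a cap has measure at most $c_0^{Nd-1}$. Thus $0.9\operatorname{Vol}(\theta)\le(\sqrt\theta+o(1))^{Nd-1}$.

**Lower bound.** We use Šidák's inequality in the manner of Gluskin (1989). It states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).

Fix $\vartheta\in(0,\theta)$ and a small $\epsilon>0$ with $\epsilon^2\le\vartheta$. Put $n=\lceil\epsilon d\rceil$ and $s=(1+\epsilon)s_*$. Proposition 3.1 gives unit vectors $c_1,\dots,c_N$, supported on the first $n$ coordinates, with pairwise inner products $o(s_*)$. Let $\Sigma=\frac1d\operatorname{diag}(\epsilon^2I_n,\vartheta I_{d-n})$. Given $\xi_1,\dots,\xi_{i-1}$, call $\xi_i\in\mathbb R^d$ *admissible* if

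- (a) $|\langle\xi_i,c_j\rangle|\le\epsilon s$ for all $j$;
- (b) $|\langle\xi_i,\xi_j\rangle|\le\sqrt\vartheta\,\|\xi_j\|s$ for all $j<i$;
- (c) $\big|\|\xi_i\|^2-\vartheta\big|\le2\epsilon\vartheta$ and $\xi_i^T\Sigma^{-1}\xi_i\ge(1-\epsilon)d$.

Under $\mathcal N(0,\Sigma)$, each slab in (a) and (b) has measure at least $1-e^{-ds^2/2}=1-o(d/N)$. Their intersection therefore has measure at least $e^{-o(d)}$. Condition (c) fails with probability $e^{-\Omega(d)}$. So the admissible set has Gaussian measure at least $e^{-o(d)}$, uniformly in the earlier choices.

On this set the Gaussian density is at most $(2\pi e^{1-\epsilon})^{-d/2}(\det\Sigma)^{-1/2}$. The volume $b_d$ of the unit ball is at most $(2\pi e/d)^{d/2}$. Hence the admissible set has Lebesgue volume at least

$$b_d\,\vartheta^{d/2}\,\epsilon^n\,e^{-\epsilon d/2-o(d)}.$$

By Fubini's theorem, the admissible sequences have volume at least the $N$th power of this quantity.

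For an admissible sequence, put $z_i=\sqrt{1-\vartheta}\,c_i+\xi_i$. Then

$$\big|\|z_i\|^2-1\big|\le3\epsilon,\qquad|\langle z_i,z_j\rangle|\le(\vartheta+O(\epsilon))s_*\quad(i\ne j).$$

For small $\epsilon$, the normalized vectors have all inner products at most $\theta s_*$ in absolute value. Let $P$ be the probability of this event for $U$. The sequences with such directions and with all $\|z_i\|^2\le1+3\epsilon$ have volume $P\,b_d^N(1+3\epsilon)^{Nd/2}$. Comparing the two volumes gives

$$\liminf\frac{\log P}{Nd}\ge\frac12\log\vartheta-O\big(\epsilon\log(1/\epsilon)\big).$$

Let $\epsilon\to0$ and then $\vartheta\to\theta$. □

### A.7 Proof of Corollary 3.8

Let $c_\tau=\mathbb Ee^{-\|u_1-u_2\|^2/\tau}$. We first show that every $Y$ satisfies

$$\frac1N\sum_i\log\Big(\frac1N\sum_{j=1}^Ne^{-\|y_i-y_j\|^2/\tau}\Big)\ge\log c_\tau.\tag{7}$$

This is the optimality of the uniform distribution from Wang & Isola (2020), and we include a short proof.

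Write $e^{-\|x-y\|^2/\tau}=\int_{\mathbb R^d}A(x,z)A(y,z)\,dz$ with $A(x,z)\propto e^{-2\|x-z\|^2/\tau}$. Put $f=\frac1N\sum_jA(y_j,\cdot)$ and $f_0=\mathbb EA(u_1,\cdot)$. Each $A(y_i,\cdot)f_0/c_\tau$ is a probability density. By Jensen's inequality, the difference of the two sides of (7) is at least $c_\tau^{-1}\int ff_0\log(f/f_0)$. This is the relative entropy of the density $ff_0/c_\tau$ with respect to the density $f_0^2/c_\tau$, so it is nonnegative.

Removing the term $j=i$ lowers each logarithm in (7) by at most $e^{4/\tau}/(N-1)$. Hence
$$\min\mathcal L_{EMMUA}\ge\log(Nc_\tau)-\frac{e^{4/\tau}}{N-1}.$$
By Jensen's inequality, $\mathbb E\mathcal L_{EMMUA}(U,U)\le\log(Nc_\tau)$. The initial excess loss $\Delta=\mathcal L_{EMMUA}(U,U)-\min\mathcal L_{EMMUA}$ therefore has mean at most $e^{4/\tau}/(N-1)$. By Markov's inequality, $T\Delta=o(1)$ with high probability.

For every time $t\le T$, Cauchy–Schwarz and the energy identity for gradient flow give

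$$\frac1N\|Y(t)-U\|_F^2\le\frac TN\int_0^T\big(\|\dot X\|_F^2+\|\dot Y\|_F^2\big)\le T\Delta .$$

So $q\ge1-T\Delta/2=1-o(1)$ throughout, and Theorem 3.6 completes the proof. □
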